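# Replacing Set-Constraints by Networks

Claude

*Autonomous unpublished manuscript*

A set-constraint bounds the total flow on every subset of a group of arcs. We ask how closely one such constraint with $n$ terminals can be imitated by a network of unrestricted size that is built from simpler constraints. Suppose first that there are both upper and lower bounds, measured from a given feasible flow, and that each constraint of the network involves at most $k$ nodes. For every $2\le k\le n$, the best worst-case factor is $\min\{n,(n/k)^2\}$, up to a factor $O(\log^3 n)$. For polymatroid constraints and ordinary networks, the best worst-case factor is $n^{1/3}$, up to logarithmic factors. It remains so when the network may use polymatroids of complex subspace arrangements on any number of arcs.

## I. INTRODUCTION

Hassin [12] and Lawler and Martel [15] extended network flow theory to submodular bounds on sets of arcs. Hassin also allowed compatible supermodular lower bounds. Many familiar set-constraints, such as node capacities, disappear once a few auxiliary nodes are added. This raises the question of how much more the general model can express, and what is lost when a large constraint is replaced by a network of small ones.

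Živný, Cohen and Jeavons [18] showed that exact replacement by ordinary arcs is sometimes impossible. Devanur et al. [5] showed that without auxiliary nodes the best approximation factor for ordinary arcs is $n^2/4$. This approximation drives the submodular minimization algorithm of [1]. For polymatroids, a factor $O(\sqrt n\log n)$ follows from [11]; see [5]. Balcan and Harvey [2] proved that descriptions of polynomial length lose a factor $n^{1/3}$, up to logarithms. Neither of these approximation lower bounds applies to networks of unrestricted size.

We prove two lower bounds that do apply, and show that both are tight up to logarithmic factors.

1. For two-sided constraints, and networks whose constraints involve at most $k$ nodes each, the best factor is $\min\{n,(n/k)^2\}$. In the worst case, therefore, constraints on as many as $\sqrt n$ nodes are essentially no more useful than single arcs. Above $\sqrt n$, auxiliary nodes are essentially useless.

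2. Some matroid is a factor $\Omega((n/\log n)^{1/3})$ away from every ordinary network. It is equally far from every scaled rank function of complex subspaces, in any dimension.

Sec. II defines the two problems. Sec. III proves the first lower bound, and Sec. IV gives matching constructions. Sec. V proves the lower bound for subspaces, and Sec. VI gives a matching construction. Sec. VII transfers this lower bound to polymatroidal networks. For polymatroids we obtain bounds on the effect of arbitrary constraints on $k$ arcs, but these are not shown to be tight when $k$ grows as a power of $n$.

## II. NOTATION AND TERMINOLOGY

Let $E$ be a set of $n$ *terminals*. We write $x(S)=\sum_{e\in S}x_e$, and $\log$ has base 2. A set function $F$ is *submodular* if $F(X)+F(Y)\ge F(X\cup Y)+F(X\cap Y)$ for all $X,Y$. If $F$ is also non-negative, then

$$F(X\cup Y)\le F(X)+F(Y),\qquad F(X\cap Y)\le F(X)+F(Y). \tag{1}$$

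We say that $g$ approximates $f$ with *distortion* $\alpha$ if

$$f(S)\le g(S)\le \alpha f(S)\qquad \forall S\subseteq E. \tag{2}$$

**Two-sided constraints.** A *residual function* is a non-negative submodular function that vanishes on the empty set and on the whole ground set.

Such functions arise from the model of [12] as follows. Suppose that the arcs from a node $v$ to a set $D$ of $k-1$ nodes must satisfy $p(S)\le x(S)\le b(S)$ for all $S\subseteq D$. Here $b$ is submodular, $p$ is supermodular, both vanish on $\emptyset$, and

$$b(S)-b(S\setminus S')\ge p(S')-p(S'\setminus S)\qquad\forall S,S'\subseteq D.$$

Given a feasible $x$, the additional flow that these arcs can carry out of a node set $X$ is

$$\gamma(X)=\begin{cases} b(D\setminus X)-x(D\setminus X), & v\in X,\\ x(D\cap X)-p(D\cap X), & v\notin X.\end{cases}$$

This is a residual function of $k$ nodes, and every residual function arises in this way. An ordinary arc is the case $k=2$.

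A *network of order $k$* consists of a finite set $N\supseteq E$ and a sum $F=\sum_i\gamma_i$ of real submodular functions on $2^N$. Each term depends only on a set of at most $k$ nodes, its *support*. The *function of the network* is

$$g(S)=\min\{F(X): X\subseteq N,\ X\cap E=S\}.$$

This is the notion of expressibility used in [18].

The changes of supply that a residual function $f$ permits form its base polytope,

$$B(f)=\{y: y(E)=f(E),\ y(S)\le f(S)\ \forall S\subseteq E\}.$$

Condition (2) says that $B(f)\subseteq B(g)\subseteq\alpha B(f)$. Let $\alpha(n,k)$ be the infimum of the numbers $\alpha$ such that every residual function on $n$ terminals is approximated with distortion $\alpha$ by some network of order $k$.

**Example.** Split $E$ into halves $R$ and $C$. Let $f(S)=1$ if $S$ meets $R$ and does not contain $C$, and let $f(S)=0$ otherwise. Ordinary arcs between terminals have distortion at least $n^2/4$ [5]. With two auxiliary nodes $y,z$, the unit arcs $(u,y)$, $(y,z)$, $(z,v)$, for $u\in R$ and $v\in C$, represent $f$ exactly.

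**Polymatroid constraints.** A *polymatroid function* is a real, nondecreasing, submodular function that vanishes on $\emptyset$.

A *polymatroidal network* has a source with no entering arcs, a sink with no leaving arcs, and inner nodes. The arcs leaving the source are called *inlets*. They are indexed by $E$ and end at inner nodes. At each inner node, one polymatroid function bounds the flow on sets of entering arcs, and another bounds the flow on sets of leaving arcs. The network is *ordinary* if all these functions are additive.

The function $g(S)$ of the network is the largest value of a non-negative feasible flow that uses only the inlets in $S$. By the max-flow min-cut theorem of [15], $g(S)$ is the minimum of a fixed finite family of sums of values of the bounds. If the bounds are integral, some maximum flow is integral [15].

A polymatroid function is *linear* if it is a limit of functions

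$$S\mapsto \frac1d\dim\sum_{e\in S}V_e,$$

where $d$ is a positive integer and the $V_e$ are subspaces of a finite-dimensional complex space. Linear functions form a closed convex cone, which contains the non-negative additive functions.

We use Rado's theorem [16] in the following form. If non-negative integers $x_e$ satisfy $x(S)\le\dim\sum_{e\in S}V_e$ for all $S$, then one can choose $x_e$ vectors in each $V_e$ so that all the chosen vectors are independent.

## III. A LOWER BOUND FOR TWO-SIDED CONSTRAINTS

**Lemma 1.** If a residual function $g$ is the function of a network of order $k$, then it is the function of such a network in which every term is a residual function on $N$.

*Proof:* Since $g\ge0$, we have $F\ge0$. Choose $X_0,X_1$ with $X_0\cap E=\emptyset$, $E\subseteq X_1$ and $F(X_0)=F(X_1)=0$. By (1), we may replace them by their intersection and union, so that $X_0\subseteq X_1$.

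For every $X$, the set $(X\cup X_0)\cap X_1$ has the same terminals as $X$ and, by (1), no larger value. We may therefore fix the nodes of $X_0$ inside the cut, fix the nodes outside $X_1$ outside it, and delete all these nodes. Then $F$ is a residual function.

Adjust constants so that each $\gamma_i(\emptyset)=0$. The base polytope of a sum of submodular functions is the sum of their base polytopes [7, 9]. As $0\in B(F)$, there are vectors $y_i\in B(\gamma_i)$ with sum zero. Each $y_i$ vanishes outside the support of $\gamma_i$. Replace $\gamma_i(X)$ by $\gamma_i(X)-y_i(X)$. ∎

Call $Z$ a *zero set* of a residual function $F$ if $F(Z)=0$. By (1), zero sets are closed under union and intersection. Moreover, uniting or intersecting any set with a zero set does not increase its value.

**Lemma 2.** Let $H,P_1,\dots,P_\nu$ be zero sets of a residual function $F$ on $N$. Suppose that each node outside $H$ lies in at most $t$ of the sets $P_u$, where $t\ge1$. Then

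$$\sum_{u=1}^{\nu}F\big((X\cap P_u)\cup H\big)\le 2tF(X)\qquad\forall X\subseteq N.$$

*Proof:* If $Z\subseteq Z'$ are zero sets, submodularity applied to $X\cap Z'$ and $Z$ gives

$$F\big((X\cap Z')\cup Z\big)\le F(X\cap Z')-F(X\cap Z). \tag{3}$$

Give each index $u$ an independent uniform time $\tau_u\in[0,1]$. Let $Z_u$ be the union of $H$ and all $P_w$ with $\tau_w<\tau_u$. Apply (3) to $Z_u\subseteq Z_u\cup P_u$ and sum in order of time. The right side telescopes, so

$$\sum_u F\big((X\cap P_u)\cup Z_u\big)\le F(X). \tag{4}$$

We now use a lemma of [4]: if $G$ is non-negative and submodular, and a random set $Z$ contains each element with probability at most $p$, then $\mathbb E\,G(Z)\ge(1-p)G(\emptyset)$. Independence is not required.

Given $\tau_u=\tau$, each node outside $H$ lies in $Z_u$ with probability at most $t\tau$. Apply the lemma to $G(Z)=F((X\cap P_u)\cup H\cup Z)$ on subsets of $N\setminus H$. The expectation of the $u$th term of (4) is then at least

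$$F\big((X\cap P_u)\cup H\big)\int_0^{1/t}(1-t\tau)\,d\tau .$$

The integral equals $1/(2t)$. ∎

Matrices of the following kind are familiar from lower bounds for rectifier networks; see [13]. The classification of nodes by the numbers of inputs and outputs connected to them, used in Theorem 1, also comes from that subject and goes back to Nechiporuk.

**Lemma 3.** Let $\nu$ be sufficiently large and let $t=6\lceil\log\nu\rceil$. There is a $\nu\times\nu$ matrix $M$ over $GF(2)$ with rank at most $t$, at least $\nu^2/4$ ones, and no $t\times t$ submatrix of ones.

*Proof:* Put $\ell=t/6$. Let $M_{uv}=\langle x_u,y_v\rangle$, where all the vectors are independent and uniform in $GF(2)^t$.

If $t$ given vectors $x_u$ span fewer than $3\ell$ dimensions, then at least $3\ell$ of them lie in the span of their predecessors, which has dimension less than $3\ell$. This has probability at most $2^{6\ell-9\ell^2}$. There are at most $2^{6\ell^2}$ choices of $t$ rows. So, with probability tending to one, every $t$ of the $x_u$ span at least $3\ell$ dimensions.

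For such vectors $x_u$, a given $t\times t$ submatrix consists of ones with probability at most $2^{-18\ell^2}$. There are at most $2^{12\ell^2}$ such submatrices.

Finally, the expected fraction of zeros tends to $1/2$. By Markov's inequality, this fraction exceeds $3/4$ with probability at most $2/3+o(1)$. ∎

**Theorem 1.** There is a constant $c>0$ with the following property. For every sufficiently large $n$, there is a residual function $f$ on $n$ terminals such that, for every $k\ge2$, every network of order $k$ that approximates $f$ has distortion at least

$$c\,\min\left\{\frac{n}{\log^2 n},\ \frac{(n/k)^2}{\log^3 n}\right\}.$$

*Proof:* (i) *The function.* Take $M$ from Lemma 3 with $\nu=\lfloor n/2\rfloor$. Identify its rows and columns with disjoint sets $R,C\subseteq E$, and let

$$f(S)=\operatorname{rank}M[R\cap S,\ C\setminus S].$$

Let $r$ be the rank function of the columns of $[I\mid M]$, indexed by $R\cup C$. Then $f(S)=r((R\cup C)\setminus S)-|R\setminus S|$, so $f$ is a residual function.

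Suppose that a network of order $k$ satisfies (2). By Lemma 1, assume that its terms are residual functions. A zero set of $F$ is then a zero set of every term. Choose $X$ with $X\cap E=R$ and

$$F(X)=g(R)\le\alpha t.$$

(ii) *The zero sets.* Write $y\to z$ if every zero set containing $y$ also contains $z$. This relation is reflexive and transitive, and the sets closed under it are exactly the zero sets.

If $u\in R$, $v\in C$ and $M_{uv}=0$, then $f(\{u\}\cup(C\setminus\{v\}))=0$. By (2), some zero set contains $u$ and avoids $v$. Hence $u\to v$ implies $M_{uv}=1$.

For a node $y$, put

$$\mathrm{In}(y)=\{u\in R:u\to y\},\qquad \mathrm{Out}(y)=\{v\in C:y\to v\}.$$

These sets index a submatrix of ones, so one of them has fewer than $t$ elements. The following sets are closed under $\to$, and are therefore zero sets:

$$P_u=\{y:u\to y\},\qquad Q_v=\{y:y\not\to v\},$$

$$H=\{y:|\mathrm{In}(y)|\ge t\},\qquad K=\{y:|\mathrm{Out}(y)|<t\}.$$

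Let $A_u=(X\cap P_u)\cup H$ and $B_v=(X\cup Q_v)\cap K$. Then

$$\sum_{u\in R}F(A_u)\le 2tF(X),\qquad \sum_{v\in C}F(B_v)\le 2tF(X). \tag{5}$$

The first inequality is Lemma 2. The second is Lemma 2 for the function $Y\mapsto F(N\setminus Y)$, its zero sets $N\setminus K$ and $N\setminus Q_v$, and the set $N\setminus X$.

(iii) *One cut for each entry.* Suppose that $M_{uv}=1$, and put

$$W_{uv}=(X\cup Q_v)\cap P_u.$$

This set contains $u$ and avoids $v$. Therefore $F(W_{uv})\ge f(W_{uv}\cap E)\ge1$. For a term $\gamma$ there are three cases.

(a) Its support avoids $H\setminus Q_v$. On the support, $W_{uv}$ then agrees with $(A_u\cup Q_v)\cap P_u$. Hence $\gamma(W_{uv})\le\gamma(A_u)$.

(b) Its support avoids $P_u\setminus K$. On the support, $W_{uv}$ then agrees with $B_v\cap P_u$. Hence $\gamma(W_{uv})\le\gamma(B_v)$.

(c) Its support contains a node $y\in P_u\setminus K$ and a node $z\in H\setminus Q_v$. Here we use only $\gamma(W_{uv})\le\gamma(X)$.

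In case (c) we have $u\in\mathrm{In}(y)$, and $|\mathrm{In}(y)|<t$ because $y\notin K$. Similarly $v\in\mathrm{Out}(z)$, and $|\mathrm{Out}(z)|<t$ because $z\in H$. Thus a given term falls under (c) for at most $(kt)^2$ pairs $(u,v)$.

Sum over all terms and all ones of $M$, and use (5):

$$\frac{\nu^2}{4}\le \nu\sum_uF(A_u)+\nu\sum_vF(B_v)+k^2t^2F(X)\le(4\nu t+k^2t^2)\,\alpha t.$$

Since $t=O(\log n)$, the theorem follows. ∎

## IV. CONSTRUCTIONS FOR TWO-SIDED CONSTRAINTS

Part (a) below applies the argument of [5] to blocks of terminals. Part (b) uses the parametric minimizers that underlie Fujishige's lexicographically optimal base [9].

**Theorem 2.** Let $f$ be a residual function on $n$ terminals.

(a) For $2\le k\le n$, some network of order $k$ without auxiliary nodes approximates $f$ with distortion $16(n/k)^2$.

(b) Some network of order 2 approximates $f$ with distortion $2n$.

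*Proof:* (a) Partition $E$ into $\ell\le4n/k$ blocks $E_i$, each of size at most $k/2$. Let $f_{ij}(S)$ be the minimum of $f(Y)$ over the sets $Y$ that agree with $S$ on $E_i\cup E_j$. This function is submodular, depends on at most $k$ terminals, and is at most $f(S)$.

If $Y_{ij}$ attains the minimum, then $S=\bigcup_i\bigcap_jY_{ij}$. By (1),

$$f\le\sum_{i,j}f_{ij}\le\ell^2f.$$

(b) For $\theta>0$, let $Y_S(\theta)$ be the smallest minimizer of $f(Y)+\theta|Y|$ over $Y\supseteq S$. Comparison with $Y=E$ gives $f(Y_S(\theta))\le n\theta$. We also have

$$S'\subseteq S,\ \ \theta\le\theta'\quad\Longrightarrow\quad Y_{S'}(\theta')\subseteq Y_S(\theta). \tag{6}$$

Indeed, writing $Y'$ and $Y$ for these two sets,

$$f(Y\cap Y')-f(Y')\le f(Y)-f(Y\cup Y')\le\theta|Y'\setminus Y|\le\theta'|Y'\setminus Y|.$$

So $Y\cap Y'$ is at least as good as $Y'$ in the problem defining $Y'$, which proves (6).

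Define $Y^*_S(\theta)$ in the same way from $f^*(Y)=f(E\setminus Y)$. For $u\ne v$, let

$$b_{uv}=\sup\{\theta:v\in Y_{\{u\}}(\theta)\},\qquad a_{uv}=\sup\{\theta:u\in Y^*_{\{v\}}(\theta)\}.$$

These numbers are finite; empty suprema and maxima are taken to be zero. Given $S$, put

$$\theta_u=\max_{v\notin S}a_{uv}\ \ (u\in S),\qquad \theta_v=\max_{u\in S}b_{uv}\ \ (v\notin S),\qquad g(S)=n\sum_{e\in E}\theta_e.$$

*Representation.* The function $[u\in S]\max_{v\notin S}a_{uv}$ is a non-negative combination of indicators $[u\in S,\ D\not\subseteq S]$. Each indicator is represented by a new node $z$ and unit arcs $(u,z)$ and $(z,v)$, $v\in D$. The terms involving $b$ are symmetric. So $g$ is the function of a network of order 2.

*Upper estimate.* By (6),

$$\sum_{v\notin S}\theta_v\le\int_0^\infty|Y_S(\theta)\setminus S|\,d\theta.$$

Except at finitely many points, the integrand is the derivative of

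$$\theta\mapsto\min_{Y\supseteq S}\big(f(Y)+\theta|Y\setminus S|\big).$$

This function rises from $0$ to $f(S)$, so the sum is at most $f(S)$. The same argument for $f^*$ gives $\sum_{u\in S}\theta_u\le f(S)$. Hence $g\le2nf$.

*Lower estimate.* Fix $\varepsilon>0$. Start with the empty set and scan the terminals in nondecreasing order of $\theta_e$. At $u\in S$, add the set $Y_{\{u\}}(\theta_u+\varepsilon)$. At $v\notin S$, remove the set $Y^*_{\{v\}}(\theta_v+\varepsilon)$.

If $v$ follows $u$, then $a_{uv}\le\theta_u\le\theta_v$, so the step at $v$ does not remove $u$. If $u$ follows $v$, then $b_{uv}\le\theta_v\le\theta_u$, so the step at $u$ does not add $v$. The final set is therefore $S$.

By (1), the step at $e$ increases the value of $f$ by at most $n(\theta_e+\varepsilon)$. Letting $\varepsilon\to0$ gives $f\le g$. ∎

**Corollary.** For a constant $c>0$, all sufficiently large $n$, and all $2\le k\le n$,

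$$\frac{c}{\log^3n}\min\{n,(n/k)^2\}\ \le\ \alpha(n,k)\ \le\ 16\min\{n,(n/k)^2\}.$$

## V. A MATROID FAR FROM ALL LINEAR FUNCTIONS

The proof of Theorem 1 rests on zero sets, and the rank function of a loopless matroid vanishes on no nonempty set. For polymatroids we therefore use a different method. We construct a matroid with many sets of low rank that cover the pairs of elements evenly. We then show that complex subspaces cannot behave in this way.

The construction is that of Balcan and Harvey [2]. We include a proof because we need the additional property (c). Below, $\chi_A$ is the incidence vector of $A$, and $\preceq$ is the semidefinite order.

**Lemma 4.** Let $n$ be sufficiently large, and put

$$a=\lceil5\log n\rceil,\qquad s=(a^2n)^{1/3},\qquad h=\lfloor s/12\rfloor,\qquad \theta=s/n.$$

There are sets $A_1,\dots,A_m\subseteq E$ and a loopless matroid on $E$, with rank function $f$ and rank $h$, such that:

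(a) $f(A_i)\le2a$ for every $i$;

(b) the matroid has $q\ge n/(2h)$ disjoint bases;

(c) the matrix $W=\frac1m\sum_i\chi_{A_i}\chi_{A_i}^T$ satisfies

$$\theta^2\chi_E\chi_E^T\preceq W\preceq\theta^2\chi_E\chi_E^T+2\theta I.$$

*Proof:* Let $m=n^4$, and put each element in each $A_i$ independently with probability $\theta$. By Chernoff's bound, with probability tending to one, $|A_i|\le2s$ for all $i$.

We have $\mathbb EW=\theta^2\chi_E\chi_E^T+(\theta-\theta^2)I$. The expected squared Frobenius norm of $W-\mathbb EW$ is at most $n^2/m=n^{-2}$. Thus, with probability tending to one, this norm is at most $\theta-\theta^2$, which gives (c).

For a set $J$ of indices, let $d_J(e)$ count the sets $A_i$, $i\in J$, that contain $e$. Put

$$\omega(J)=\sum_e(d_J(e)-1)^+,\qquad \tau=\frac{s}{6a}.$$

Suppose that $1\le j=|J|\le\tau$, and let $\mu=j\theta$ and $x=s/(aj)\ge6$. Then $x\mu=a/s\le1$ and $nx\mu^2=aj$. Hence

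$$\mathbb E\,x^{\omega(J)}\le\Big(1+\sum_{i\ge2}\frac{x^{i-1}\mu^i}{i!}\Big)^n\le(1+x\mu^2)^n\le \exp(aj).$$

It follows that $\Pr[\omega(J)\ge aj]\le2^{-aj}\le n^{-5j}$. There are at most $n^{4j}$ sets $J$ of size $j$. We may therefore fix the $A_i$ so that, in addition to the properties above,

$$\omega(J)\le a|J|\qquad\text{whenever } |J|\le\tau. \tag{7}$$

Define

$$\varphi(S,J)=2a|J|-\omega(J)+\Big|S\setminus\bigcup_{i\in J}A_i\Big|,\qquad f(S)=\min\Big\{h,\ \min_{|J|\le\tau}\varphi(S,J)\Big\}.$$

The function $\varphi$ is submodular in the pair $(S,J)$, since

$$\varphi(S,J)=2a|J|+|S|-\sum_e\big(d_J(e)+[e\in S]-1\big)^+.$$

The function $f$ is integral and nondecreasing, and it grows by at most one when an element is added. By (7), $f(\emptyset)=0$ and $f(\{e\})=1$ for every $e$.

To check submodularity, take sets $S$ and $S'$. If one of them has value $h$, monotonicity suffices. Otherwise, (7) shows that their minimizing index sets have size less than $\tau/2$. The union and intersection of these index sets are then admissible, and the submodularity of $\varphi$ applies. Thus $f$ is a matroid rank function.

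Taking $J=\{i\}$ gives (a). An admissible $J$ covers at most $2s\tau=o(n)$ elements, so every set of at least $n/2$ elements has rank $h$. Removing bases one after another gives (b). ∎

The next lemma is a subspace form of the normalization of Barthe [3] and Forster [8]. Dvir and Hu [6] used such a normalization to bound the dimension of subspace arrangements. The proof is the scaling argument of [10].

**Lemma 5.** Let $B_1,\dots,B_q$ be disjoint sets of size $h$, with union $E'$. Let $U_e$, $e\in E'$, be $d$-dimensional subspaces of $\mathbb C^{dh}$ such that $\bigoplus_{e\in B_j}U_e=\mathbb C^{dh}$ for every $j$. Then there are orthogonal projections $P_e$ of rank $d$ such that

$$\sum_{e\in E'}P_e=qI,\qquad \operatorname{rank}\sum_{e\in S}P_e\le\dim\sum_{e\in S}U_e\quad\forall S\subseteq E'.$$

*Proof:* Let the columns of $Y_e$ be a basis of $U_e$. For invertible $L$, put

$$\Phi(L)=\frac1q\sum_{e\in E'}\ln\det(Y_e^*L^*LY_e)-\ln\det(L^*L).$$

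The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Applied to each $B_j$, this shows that $\Phi$ is bounded below.

Let the columns of $O_e$ be an orthonormal basis of $LU_e$. Put $P_e=O_eO_e^*$ and $\Gamma=\frac1q\sum_eP_e$. The matrix $\Gamma$ is positive definite and has trace $dh$. Using $\ln\det Z\le\operatorname{tr}(Z-I)$ for positive definite $Z$, we obtain

$$\begin{aligned}\Phi(\Gamma^{-1/2}L)-\Phi(L)&=\frac1q\sum_e\ln\det(O_e^*\Gamma^{-1}O_e)+\ln\det\Gamma\\&\le\frac1q\sum_e\big(\operatorname{tr}(\Gamma^{-1}P_e)-d\big)+\ln\det\Gamma=\ln\det\Gamma.\end{aligned}$$

Along a sequence on which $\Phi$ tends to its infimum, we therefore have $\liminf\det\Gamma\ge1$. The eigenvalues of $\Gamma$ have mean one, so $\Gamma\to I$.

Pass to a subsequence on which every $P_e$ converges. The rank inequalities hold for every $L$, and they persist in the limit. ∎

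**Theorem 3.** For sufficiently large $n$, every linear function that approximates the matroid rank function of Lemma 4 has distortion at least

$$\frac1{68}\left(\frac{n}{\lceil5\log n\rceil}\right)^{1/3}.$$

*Proof:* Let $g$ be linear and satisfy (2). On nonempty sets, $\frac32g$ lies strictly between $f$ and $2\alpha f$. Hence there are an integer $d$ and subspaces $V_e$ with

$$d\,f(S)\le\dim\sum_{e\in S}V_e\le2\alpha d\,f(S)\qquad\forall S\subseteq E.$$

Let $B_1,\dots,B_q$ be the disjoint bases of Lemma 4, and let $E'$ be their union. By Rado's theorem, we can choose $d$-dimensional subspaces of the $V_e$, $e\in B_j$, whose sum is direct. Do this for each $j$. Then apply a linear map to $\mathbb C^{dh}$ that is injective on each of these $q$ sums.

Lemma 5 now supplies projections $P_e$, $e\in E'$. Set $P_e=0$ outside $E'$. By Lemma 4(a), each matrix $\sum_{e\in A_i}P_e$ has rank at most $\beta d$, where $\beta=4a\alpha$.

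Let $G$ be the $n\times n$ matrix with entries $\operatorname{tr}(P_eP_{e'})/d$. It is a real Gram matrix, so it is positive semidefinite. Furthermore,

$$\operatorname{tr}G=qh,\qquad \chi_E^TG\chi_E=q^2h.$$

A positive semidefinite matrix $Z$ of rank at most $\beta d$ satisfies $\operatorname{tr}Z^2\ge(\operatorname{tr}Z)^2/(\beta d)$. Taking $Z=\sum_{e\in A_i}P_e$ gives

$$\chi_{A_i}^TG\chi_{A_i}\ge|A_i\cap E'|^2/\beta.$$

Average over $i$ and use both inequalities of Lemma 4(c):

$$\frac{\theta^2(qh)^2}{\beta}\le\frac{\chi_{E'}^TW\chi_{E'}}{\beta}\le\operatorname{tr}(GW)\le\theta^2q^2h+2\theta qh.$$

Since $qh\ge n/2$, for large $n$ this yields

$$\frac1\beta\le\frac1h+\frac4s\le\frac{17}{s}.$$

Therefore $\alpha\ge s/(68a)=(n/a)^{1/3}/68$. ∎

## VI. A CONSTRUCTION FOR POLYMATROIDS

We now show that ordinary networks attain the exponent of Theorem 3. Write $r(S\mid J)=r(S\cup J)-r(J)$. Call a set $B$ *free* for $r$ if $r(B')\ge|B'|$ for all $B'\subseteq B$. Estimate (8) below is a form of the sampling lemma of Karger, Klein and Tarjan [14].

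**Lemma 6.** Let $r$ be a polymatroid function on a set $V$ of at most $n$ elements, with $r(\{e\})\ge1$ for all $e$. There is a random partition of $V$ into parts $C$, with capacities $\kappa_C\ge0$, such that

$$p(S)=\sum_C\min\{|S\cap C|,\kappa_C\}$$

always equals $|S|$ when $S$ is free, and satisfies

$$\mathbb E\,p(S)\le6n^{1/3}\log(2n)\,r(S)\qquad\forall S\subseteq V.$$

*Proof:* Put $\sigma=4n^{1/3}$. We work in rounds. A round starts with a set $V'$ whose free subsets have at most $h$ elements. Initially $V'=V$ and $h=n$.

*Step 1:* As long as possible, remove from $V'$ a nonempty set $C_i$ with

$$r(C_i)\le h/\sigma,\qquad |C_i|\ge\sigma r(C_i).$$

Make the remainder $L$ a part of capacity $h$. No nonempty subset of $L$ can be removed, so $\min\{|S\cap L|,h\}\le\sigma r(S)$ for every $S$.

*Step 2:* Select each $C_i$ independently with probability $\pi=\min\{1,\sigma h/(8n)\}$. Let $J$ be the union of the selected sets. Since $\sum_ir(C_i)\le n/\sigma$, we have $\mathbb E\,r(J)\le h/8$. Condition on the event $r(J)\le h/4$, which has probability at least $1/2$.

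*Step 3:* Let $V''=\{e\in\bigcup_iC_i:r(\{e\}\mid J)\le1/2\}$. Make each $C_i\setminus V''$ a part of capacity $h/\sigma$. Start the next round with $V''$ and $h/2$.

A free set $B\subseteq V''$ satisfies $|B|\le r(B)\le h/4+|B|/2$, so the next round is valid. Singletons are free, so nothing remains after at most $\log(2n)$ rounds. No free set exceeds the capacity of a part, which proves the first assertion.

It remains to estimate the parts made in Step 3. They are empty if $\pi=1$. Otherwise, let $J_i$ be the union of the selected sets among $C_1,\dots,C_{i-1}$. Before conditioning,

$$r(S)\ge\mathbb E\,r(S\cap J)=\pi\sum_i\mathbb E\,r(S\cap C_i\mid S\cap J_i)\ge\pi\sum_i\mathbb E\,r(S\cap C_i\mid J). \tag{8}$$

If $S$ meets $C_i\setminus V''$, then $r(S\cap C_i\mid J)>1/2$. After conditioning, $S$ therefore meets at most $4r(S)/\pi$ of these parts in expectation. Their expected contribution to $p(S)$ is at most $32n\,r(S)/\sigma^2=2n^{1/3}r(S)$. Together with $L$, one round contributes at most $6n^{1/3}r(S)$. ∎

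**Theorem 4.** Every polymatroid function $f$ on $n$ elements is approximated with distortion $10n^{1/3}\log^2(2n)$ by an ordinary network.

*Proof:* Let $w$ range over the integer powers of 2. Put

$$V_w=\{e:f(\{e\})/n<w\le f(\{e\})\},$$

and let $p_w$ be given by Lemma 6 for $f/w$ on $V_w$. Define

$$g(S)=\frac2n\sum_{e\in S}f(\{e\})+\sum_ww\,\mathbb E\,p_w(S\cap V_w).$$

This is a finite sum of terms $\lambda\min\{|S\cap C|,\kappa\}$. Give each inlet its own head and a sufficiently large capacity. For each term, add a node with arcs of capacity $\lambda$ from the heads of the inlets in $C$, and an arc of capacity $\lambda\kappa$ to the sink. The function of this ordinary network is $g$.

Fix $S$. The greedy algorithm [7] gives a vector $x\ge0$ with $x(S)=f(S)$ and $x(S')\le f(S')$ for all $S'$. The set $\{e\in S\cap V_w:x_e\ge w\}$ is free for $f/w$. The powers $w\le f(\{e\})/n$ sum to at most $2f(\{e\})/n$. Hence

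$$g(S)\ge\sum_{e\in S}\ \sum_{w\le x_e}w\ge x(S)=f(S).$$

In the other direction, the first term of $g(S)$ is at most $2f(S)$. The scales $w>f(S)$ contribute nothing, and the scales $w\le f(S)/n$ together contribute at most $2f(S)$. At most $\log(2n)$ scales remain. By Lemma 6, each contributes at most $6n^{1/3}\log(2n)f(S)$. ∎

## VII. POLYMATROIDAL NETWORKS

The following lemma adapts the determinant argument for products of representable linking systems; see Schrijver [17].

**Lemma 7.** If every bound in a polymatroidal network is linear, then the function of the network is linear.

*Proof:* The function of the network is continuous and positively homogeneous in the bounds. We may therefore assume that each bound is the dimension function of a family of subspaces.

Replace every arc by sufficiently many parallel unit arcs. At each inner end of a unit arc, attach a generic vector from the subspace of the original arc. By Rado's theorem, integral feasible flows correspond to sets of unit arcs with the following property: at every inner node, the entering arcs are independent, the leaving arcs are independent, and their numbers are equal. Call such a set of unit arcs *feasible*.

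At an inner node $v$, let the columns of $A_v^-$ and $A_v^+$ be the vectors of the entering and leaving unit arcs. Put

$$T_v=(A_v^+)^TG_vA_v^-,$$

where $G_v$ is generic. A square submatrix of $T_v$ is nonsingular exactly when its row arcs and its column arcs are both independent.

Let $T$ be the direct sum of the $T_v$. Its columns are indexed by $U\cup I$ and its rows by $U\cup O$. Here $I$ consists of the unit inlets, $O$ of the unit arcs entering the sink, and $U$ of the remaining unit arcs. Form $T'$ by adding an indeterminate $z_u$ to the entry $(u,u)$ for each $u\in U$. For $I'\subseteq I$ and $O'\subseteq O$ of equal size,

$$\det T'[U\cup O',U\cup I']=\sum_{U'\subseteq U}\pm\det T[U'\cup O',U'\cup I']\prod_{u\in U\setminus U'}z_u.$$

This polynomial is nonzero exactly when $U'\cup I'\cup O'$ is feasible for some $U'$.

Choose complex values of the $z_u$ at which none of these nonzero polynomials vanishes. The empty flow is feasible, so $T'[U,U]$ is nonsingular. Let $\Lambda$ be its Schur complement in $T'$. Then $\Lambda[O',I']$ is nonsingular exactly when some $U'\cup I'\cup O'$ is feasible. By integrality, $g(S)$ is the dimension of the span of the columns of $\Lambda$ that belong to the inlets in $S$. ∎

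**Theorem 5.** Let $n$ be sufficiently large, and let $f$ be the matroid rank function of Lemma 4. Suppose that a polymatroidal network, of any size, approximates $f$ with distortion $\alpha$.

(a) If every bound is linear, in particular if the network is ordinary, then

$$\alpha=\Omega\big((n/\log n)^{1/3}\big).$$

(b) If every bound is the sum of a linear function and of polymatroid functions that depend on at most $k$ arcs each, then

$$\alpha=\Omega\left(\frac{(n/k)^{1/3}}{\log^{1/3}n\ \log^2(2k)}\right).$$

*Proof:* Part (a) follows from Lemma 7 and Theorem 3.

For (b), put $K=10k^{1/3}\log^2(2k)$. By Theorem 4 and Lemma 7, each summand $r$ on at most $k$ arcs can be replaced by a linear function between $r$ and $Kr$. Every old feasible flow remains feasible. Every new feasible flow, divided by $K$, is feasible in the old network. The new network therefore has distortion at most $K\alpha$, and (a) applies. ∎

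Theorems 4 and 5 show that the best worst-case distortion for polymatroids is $n^{1/3+o(1)}$ whenever $k=n^{o(1)}$. For larger $k$, splitting $E$ into blocks $E_i$ of size at most $k$ and using the bound $\sum_if(S\cap E_i)$ gives distortion $\lceil n/k\rceil$. Up to logarithmic factors, the best value thus lies between $(n/k)^{1/3}$ and $\min\{n^{1/3},n/k\}$. We do not determine it in this range.
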